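# Optimal Planar Grid Codes of Even Minimum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum size of a code with minimum Manhattan distance at least $d$ is determined for every two-dimensional grid and every even $d$. The $m_1\times m_2$ grid contains such a code with $N$ words if and only if $\left(1+\frac{2(m_1-1)}{d},\,1+\frac{2(m_2-1)}{d}\right)$ lies in the convex hull of the pairs of positive integers $(A,B)$ with $AB\ge 2N-1$. For these parameters, this shows exactly how far the Hamming and Gilbert–Varshamov bounds of García-Claro and Gutiérrez can be improved. The corresponding criterion for points with real coordinates holds for every rectangle and every distance. In particular, the largest minimum Manhattan distance of $N\ge2$ points in the unit square is $4/(\lceil\sqrt{8N-4}\,\rceil-2)$, which answers for all $N$ a problem studied by L. Fejes Tóth in 1971. For grid codes with odd $d$, only upper and lower bounds are obtained.

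## 1. Introduction

The problem of placing many points far apart in a rectangular array arises in coding theory, in the packing theory of graphs and in the design of experiments. In each setting a natural measure of separation is the Manhattan distance $\|x-y\|=\sum_i|x_i-y_i|$.

García-Claro and Gutiérrez [7] call a subset of the integer box $\mathfrak G=\prod_{i=1}^n[0,m_i-1]$, with this distance, a *grid code*. They write $\mathcal A_{\mathfrak G}(n,d)$ for the largest size of a code with minimum distance at least $d$, and prove

$$\frac{|\mathfrak G|}{\gamma_{d-1}(\mathfrak G)}\le \mathcal A_{\mathfrak G}(n,d)\le\frac{|\mathfrak G|}{\eta_{\lfloor (d-1)/2\rfloor}(\mathfrak G)},\tag{1.1}$$

where $\gamma_r$ and $\eta_r$ are the largest and smallest sizes of an $r$-ball. The boundary of the grid makes these sizes differ, and the bounds are far apart already for $n=2$. For the $10\times10$ grid and $d=4$ they give the interval $[4,33]$.

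Sharper results are known in the plane. The case $d=2$ is elementary, and Fisher [5] settled $d=3$ for all rectangular grids. For $N$ points with real coordinates at mutual distances at least $2$ in an $a\times b$ rectangle, Oler's inequality for normed planes [9] gives

$$2N-1\le(a+1)(b+1).\tag{1.2}$$

Fejes Tóth [4] studied the square and obtained (1.2) there, with equality attainable when $N$ is a sum of two consecutive squares. Florian [6] settled further values of $N$. We follow the account of these two papers by van Dam, Husslage, den Hertog and Melissen [2], who solved the analogous problem for Latin hypercube designs and noted that the unrestricted problem remained undetermined for most $N$. We know of no later solution, for squares or for rectangles.

The aim of this work is to determine $\mathcal A_{\mathfrak G}(2,d)$ for all $m_1,m_2$ and all even $d$, and to solve the continuous problem for all rectangles. Put

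$$H_N:=\operatorname{conv}\{(A,B)\in\mathbb Z_{>0}^2: AB\ge 2N-1\}.$$

We prove that, for even $d$,

$$\mathcal A_{\mathfrak G}(2,d)\ge N\iff\left(1+\frac{2(m_1-1)}{d},\;1+\frac{2(m_2-1)}{d}\right)\in H_N .$$

Thus (1.2) becomes exact when the region above the hyperbola is replaced by its integer hull. Such hulls have been studied for their own sake, for example in [1].

Section 2 fixes the notation and recalls the integer case of (1.2). Section 3 proves the upper bound by showing that extremal rectangles have integer sides. Section 4 matches two checkerboards of different shapes without reversing the order of any coordinate. Section 5 interpolates along these matchings to construct optimal codes, and gives formulas for squares and strips.

## 2. Preliminaries

From now on $\mathfrak G=[0,m_1-1]\times[0,m_2-1]\subseteq\mathbb Z^2$, and a single point is admitted as a code. For real $a,b\ge0$, let $R(a,b)$ be the real rectangle $0\le x\le a$, $0\le y\le b$. A set is *$d$-separated* if its distinct points are at Manhattan distance at least $d$. Inequalities between points are understood coordinatewise. For $z=(x,y)$ put $u(z)=x+y$ and $v(z)=x-y$, so that

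$$\|z\|=\max\{|u(z)|,|v(z)|\}.\tag{2.1}$$

Let $S_N=\{(A,B)\in\mathbb Z_{>0}^2:AB\ge2N-1\}$, so that $H_N=\operatorname{conv}S_N$.

**Lemma 2.1.** *The following statements hold.*

1. *$H_N=\operatorname{conv}(M)+\mathbb R_{\ge0}^2$ for a finite set $M\subseteq S_N$, and every $(A,B)\in H_N$ satisfies $AB\ge2N-1$.*
2. *Let $N\ge2$ and $z\in H_N$. There are coprime positive integers $p,q$, points $V$ and $V'=V+(q,-p)$ of $S_N$, and $\theta\in[0,1]$ such that $(1-\theta)V+\theta V'\le z$.*

*Proof.* (1) Let $M$ consist of the points of $S_N$ with both coordinates at most $2N-1$. Then $S_N=M+\mathbb Z_{\ge0}^2$. The inequality holds because the region above the hyperbola is convex.

(2) The boundary of $H_N$ consists of two rays and a polygonal line from $(1,2N-1)$ to $(2N-1,1)$. This line has integer vertices and edges of negative slope, and it contains a point $z'\le z$. Subdivide it at all its integer points, which lie in $S_N$ by (1), and take a piece containing $z'$. ∎

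The sets $H_N$ decrease with $N$, and $H_1=[1,\infty)^2$. For real $A,B\ge1$ we may therefore define

$$\Phi(A,B):=\max\{N:(A,B)\in H_N\}.$$

The next lemma is the known inequality (1.2) for integer sides. We include a short proof.

**Lemma 2.2.** *Let $a,b\in\mathbb Z_{\ge0}$. If $P\subseteq R(a,b)$ is $2$-separated and $|P|=N\ge1$, then $(a+1,b+1)\in S_N$.*

*Proof.* The open balls of radius $1$ centered at the points of $P$ are disjoint. The ball centered at $(x_0,y_0)$ meets the line $y=j$ in an interval of length $2\max\{0,1-|y_0-j|\}$. These lengths add up to $2$ over $j=0,\dots,b$. Put

$$\ell_j=\max\{0,\,1-\operatorname{dist}((0,j),P)\},\qquad r_j=\max\{0,\,1-\operatorname{dist}((a,j),P)\}.$$

The intervals on the line $y=j$ lie between $-\ell_j$ and $a+r_j$. Hence

$$2N\le a(b+1)+\sum_{j=0}^b(\ell_j+r_j).$$

By the triangle inequality, $\operatorname{dist}((0,j),P)+\operatorname{dist}((0,j+1),P)\ge1$, whether or not the two nearest points coincide. Since also $\ell_j\le1$, we get $\ell_j+\ell_{j+1}\le1$, and so $2\sum_j\ell_j\le\ell_0+\ell_b+b\le b+2$. The same holds for the $r_j$. Thus $2N\le a(b+1)+b+2=(a+1)(b+1)+1$. ∎

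## 3. Integer hull bound

In this section Lemma 2.2 is extended to real sides. The proof reflects the configuration across the walls and uses the fact that periodic curves in independent directions must cross. Integrality phenomena of this topological kind are familiar for graphs on the torus; see Schrijver [10].

**Theorem 3.1.** *Let $N\ge1$, and let $\lambda,\mu>0$ with $\lambda/\mu$ irrational. Suppose that $(a,b)$ minimizes $\lambda a+\mu b$ among the pairs for which $R(a,b)$ contains a $2$-separated set of $N$ points. Then $a$ and $b$ are integers.*

*Proof.* If one side is $0$, the other is $2(N-1)$. So assume $a,b>0$, and let $P\subseteq R(a,b)$ be such a set.

The lines $x\in a\mathbb Z$ and $y\in b\mathbb Z$ cut the plane into closed rectangles, called *tiles*. Let $X$ be the orbit of $P$ under the group generated by the reflections in these lines. The intersection of $X$ with any tile is an isometric copy of $P$, and is therefore $2$-separated. The set $X$ is invariant under sign changes of the coordinates and under the lattice $T=2a\mathbb Z\times2b\mathbb Z$.

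A *link* is a segment $[z,z']$ whose endpoints belong to $X$, lie in a common tile, and satisfy $z\le z'$ and $\|z'-z\|=2$. Two points of $X$ are in the same *class* if they are equal or joined by a chain of links. Along a link $u$ changes by $\pm2$, so $u\bmod 2$ is constant on each class. The classes are permuted by $T$ and by $z\mapsto-z$.

*Claim. If two links meet, their endpoints are in the same class.*

Let $[z,z']$ and $[w,w']$ meet at $o$, where $z\le z'$ and $w\le w'$. We may assume that they have no common endpoint, and then that $o$ is in the relative interior of $[z,z']$. Two tiles that meet do so in a common face, so every tile containing $o$ contains $[z,z']$. Hence all four endpoints lie in one tile. Since $z\le o\le w'$ and $w\le o\le z'$,

$$\|w'-z\|+\|z'-w\|=u(w')-u(z)+u(z')-u(w)=4.$$

Both norms are at least $2$, so both equal $2$. Thus $[z,w']$ is a link, which proves the claim.

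Call $t\in T$ a *period* if $K+t=K$ for some class $K$.

*Case 1. There are two linearly independent periods $t_1,t_2$.* Let $K_1,K_2$ be corresponding classes. Join a point of $K_i$ to its translate by $t_i$ with a chain of links, and repeat this chain periodically. This gives a curve $c_i:\mathbb R\to\mathbb R^2$, made of links of $K_i$, with $c_i(s)-st_i$ bounded.

For any $t\in T$, the map $(s_1,s_2)\mapsto c_1(s_1)+t-c_2(s_2)$ is an invertible linear map plus a bounded continuous map. By Brouwer's theorem it has a zero. The claim gives $K_1+t=K_2$ for every $t\in T$, and hence $K_1+t=K_1$ for every $t\in T$. Therefore $u(t)\in2\mathbb Z$ for all $t\in T$. Taking $t=(2a,0)$ and $t=(0,2b)$ shows that $a,b\in\mathbb Z$.

*Case 2. There are no two linearly independent periods.* We show that this contradicts minimality. Choose a nonzero homomorphism $\chi:T\to\mathbb Z$ that vanishes on all periods. Choose one class $K$ in each $T$-orbit of classes, and let $h_0$ take the value $\chi(t)$ on $K+t$. This is well defined by the choice of $\chi$. The function $h(z)=\frac12(h_0(z)-h_0(-z))$ on $X$ is constant on classes and satisfies

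$$h(-z)=-h(z),\qquad h(z+t)=h(z)+\chi(t)\quad(t\in T).\tag{3.1}$$

Put $\alpha=\chi(2a,0)$ and $\beta=\chi(0,2b)$. For real $\varepsilon$, move each $(x,y)\in P$ to

$$\Bigl(x+\varepsilon\bigl(h(x,y)+h(x,-y)\bigr),\;\;y+\varepsilon\bigl(h(x,y)-h(x,-y)\bigr)\Bigr).$$

By (3.1), the sum $h(x,y)+h(x,-y)=h(x,y)-h(-x,y)$ equals $0$ if $x=0$ and equals $\alpha$ if $x=a$. Likewise $h(x,y)-h(x,-y)$ equals $0$ if $y=0$ and equals $\beta$ if $y=b$. So for small $|\varepsilon|$ all the moved points lie in $R(a+\varepsilon\alpha,b+\varepsilon\beta)$.

The motion changes $u$ by $2\varepsilon h(x,y)$ and $v$ by $2\varepsilon h(x,-y)$. Consider two points of $P$ at distance exactly $2$. If they are comparable under $\le$, they are linked, so the difference of their $u$-values remains $\pm2$. Otherwise their mirror images in the $x$-axis are linked, so the difference of their $v$-values remains $\pm2$. By (2.1), their distance remains at least $2$. All other distances remain greater than $2$ for small $|\varepsilon|$.

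Both signs of $\varepsilon$ are allowed, so minimality forces $\lambda\alpha+\mu\beta=0$. This is impossible, since $(\alpha,\beta)$ is a nonzero integer vector and $\lambda/\mu$ is irrational. ∎

**Theorem 3.2 (Integer hull bound).** *If $R(a,b)$ contains a $2$-separated set of $N\ge1$ points, then $(a+1,b+1)\in H_N$.*

*Proof.* Suppose not. By Lemma 2.1(1) and strict separation, there are $\lambda,\mu\ge0$ with

$$\lambda(a+1)+\mu(b+1)<\lambda A+\mu B\qquad\text{for all }(A,B)\in S_N.\tag{3.2}$$

For nonnegative $\lambda,\mu$ it suffices to check (3.2) on the finite set $M$. We may therefore perturb $\lambda,\mu$ so that they are positive with irrational ratio.

By compactness there is a minimizing pair $(a^*,b^*)$ as in Theorem 3.1. It is integral, so $(a^*+1,b^*+1)\in S_N$ by Lemma 2.2. Since $\lambda a^*+\mu b^*\le\lambda a+\mu b$, this contradicts (3.2). ∎

## 4. Matching two checkerboards

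For positive integers $A,B$, the *checkerboard*

$$E(A,B):=\{(x,y)\in\mathbb Z^2:0\le x<A,\ 0\le y<B,\ x+y\text{ even}\}$$

is $2$-separated and has $\lceil AB/2\rceil$ points. It gives the converse of Theorem 3.2 at the integer points of $H_N$. For the other points we move one checkerboard continuously into another.

A family of pairs $\bigl((x_k,y_k),(x'_k,y'_k)\bigr)\in E(A,B)\times E(A',B')$ is a *monotone matching* if its first entries are distinct, its second entries are distinct, and

$$(x_k-x_l)(x'_k-x'_l)\ge0,\qquad (y_k-y_l)(y'_k-y'_l)\ge0\qquad\text{for all }k,l.\tag{4.1}$$

We obtain such matchings from Hall's theorem, using as weights a function of small support that tiles with two lattices at once. Functions tiling with several lattices are studied in general in [8]. The one below is built from the classical lattice tiling by L-shapes (see [11]).

**Lemma 4.1.** *Let $0<\tau<1$ be rational. Let $\Lambda$ be the lattice generated by $(1+\tau,\pm(1-\tau))$, and $\Lambda'$ the lattice generated by $(1-\tau,\pm(1+\tau))$. There is a function $w:\mathbb R^2\to\{0,\frac12,1\}$ such that the following hold for every $z=(z_1,z_2)$ with $z_1$ irrational and $z_2$ rational.*

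1. *If $w(z)>0$, then $|z_1|<1$ and $|z_2|<1$.*
2. *$\sum_{g\in\Lambda}w(z+g)=\sum_{g\in\Lambda'}w(z+g)=1$.*

*Proof.* Throughout the proof we use the coordinates $s=(z_1+z_2)/2$ and $t=(z_1-z_2)/2$. In these coordinates

$$\Lambda=\langle(1,\tau),(\tau,1)\rangle,\qquad\Lambda'=\langle(1,-\tau),(-\tau,1)\rangle .$$

The points in question have $s$ and $t$ irrational, so they avoid the boundaries of all the sets below and of their lattice translates. Put

$$e=(\tfrac12,\tfrac12),\qquad Q=[-\tfrac\tau2,\tfrac\tau2]^2,\qquad U=[\tfrac{\tau-1}2,\tfrac{\tau+1}2]^2,\qquad L=U\setminus(Q+e).$$

Thus $L$ is the unit square $U$ with its upper right $\tau\times\tau$ corner removed. Define $w=\frac12(\mathbf 1_L+\mathbf 1_{-L})$.

(1) On $L$ and on $-L$ we have $|s+t|\le1$ and $|s-t|\le1$, with strict inequalities at interior points.

(2) We first check that $L$ tiles with $\Lambda'$. If both coordinates of $(i-\tau j,\,j-\tau i)\in\Lambda'$ have absolute value less than $1$, then $i=j$. Indeed, both $|i|\ne|j|$ and $i=-j\neq0$ make some coordinate at least $1$ in absolute value. For $i\ge1$, the translate $L+i(1-\tau)(1,1)$ lies in the quadrant $s,t\ge\frac{1-\tau}2$, which misses $L$. So the translates of $L$ have disjoint interiors. They tile because the area $1-\tau^2$ of $L$ equals the covolume of $\Lambda'$. Then $-L$ also tiles with $\Lambda'$, and the second sum equals $1$.

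The reflection $t\mapsto-t$ exchanges $\Lambda$ and $\Lambda'$. Hence $U$ with its *lower* right corner removed tiles with $\Lambda$. That corner is

$$Q+(\tfrac12,\tau-\tfrac12)=(Q-e)+(1,\tau),$$

which is a $\Lambda$-translate of $Q-e$. Writing $[F]=\sum_{g\in\Lambda}\mathbf 1_{F+g}$, we obtain

$$[L]=1+[Q-e]-[Q+e].$$

Applying $z\mapsto-z$ gives $[-L]=1+[Q+e]-[Q-e]$. Hence $[L]+[-L]=2$, and the first sum equals $1$. ∎

**Theorem 4.2.** *Let $A,B,A',B'$ be positive integers such that $q=A'-A$ and $p=B-B'$ are positive and coprime. Then $E(A,B)$ and $E(A',B')$ have a monotone matching of size $\min\{|E(A,B)|,|E(A',B')|\}$.*

*Proof.* After exchanging both the axes and the two boards if necessary, we may assume $AB\le A'B'$. We match every point of $E(A,B)$.

*Case 1. $AB<A'B'$.* Put $\tau=(B-B')/(B+B')$. Then

$$B(1-\tau)=B'(1+\tau),\qquad A(1+\tau)<A'(1-\tau).$$

Choose an irrational $\varepsilon$ with $0<\varepsilon<A'(1-\tau)-A(1+\tau)$. To every $c=(x,y)\in\mathbb Z^2$ with $x+y$ even, attach two open rectangles:

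$$F(c)=\bigl((1+\tau)x,\,(1+\tau)(x+1)\bigr)\times\bigl((1-\tau)y,\,(1-\tau)(y+1)\bigr),$$

$$F'(c)=\bigl((1-\tau)x-\varepsilon,\,(1-\tau)(x+1)-\varepsilon\bigr)\times\bigl((1+\tau)y,\,(1+\tau)(y+1)\bigr).$$

The centers of the rectangles $F(c)$ form a coset of $\Lambda$, and those of the rectangles $F'(c)$ form a coset of $\Lambda'$. Let $z(c,c')$ be the center of $F'(c')$ minus the center of $F(c)$. Its first coordinate is irrational and its second is rational.

By Lemma 4.1(2), the infinite matrix $W(c,c')=w(z(c,c'))$ has all row and column sums equal to $1$. The half-widths of $F(c)$ and $F'(c')$ add up to $1$, and so do their half-heights. By Lemma 4.1(1), the two rectangles therefore meet whenever $W(c,c')>0$.

If $c\in E(A,B)$, then

$$F(c)\subseteq(-\varepsilon,\,A'(1-\tau)-\varepsilon)\times(0,\,B'(1+\tau)).$$

So $W(c,c')>0$ forces $c'\in E(A',B')$. A set of $k$ rows indexed by points of $E(A,B)$ has total weight $k$, so it has positive entries in at least $k$ columns. By Hall's theorem there is an injection $f:E(A,B)\to E(A',B')$ with $F(c)\cap F'(f(c))\ne\emptyset$ for all $c$.

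Choose a point $o_c$ in each of these intersections. If $c_1$ is strictly to the left of $c_2$, then $o_{c_1}$ is strictly to the left of $o_{c_2}$. Hence $f(c_1)$ is not strictly to the right of $f(c_2)$. The same argument applies vertically, which proves (4.1).

*Case 2. $AB=A'B'$.* Then $qB'=pA$. Since $p$ and $q$ are coprime, there is an integer $k\ge1$ with

$$A=kq,\quad B=(k+1)p,\quad A'=(k+1)q,\quad B'=kp.$$

Write a point of the $A\times B$ grid as $(ik+r,\;j(k+1)+s)$ with $0\le r<k$ and $0\le s\le k$. Send it to $(i(k+1)+r',\;jk+s')$, where

$$(r',s')=\begin{cases}(r,s)&\text{if } i+j\text{ is even and } r+s<k,\\ (r+1,s-1)&\text{if } i+j\text{ is even and } r+s\ge k,\\ (r+1,s)&\text{if } i+j\text{ is odd and } s\le r,\\ (r,s-1)&\text{if } i+j\text{ is odd and } s>r.\end{cases}$$

Within the block $0\le r'\le k$, $0\le s'<k$, the images of these four pieces are the sets $r'+s'<k$, $r'+s'\ge k$, $s'<r'$ and $s'\ge r'$, respectively. So the map is a bijection onto the $A'\times B'$ grid.

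It changes $x+y$ by $i-j+(r'-r)+(s'-s)$, which is even. Hence it maps $E(A,B)$ onto $E(A',B')$. It preserves the block indices $i,j$, and it always has $r'-r\in\{0,1\}$ and $s'-s\in\{-1,0\}$. Hence it reverses no strict inequality in either coordinate, which is (4.1). ∎

## 5. Size of an optimal code

**Theorem 5.1.** *For all real $a,b\ge0$, the largest size of a $2$-separated subset of $R(a,b)$ is $\Phi(a+1,b+1)$.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound, let $(a+1,b+1)\in H_N$, where we may assume $N\ge2$. Take $V=(A,B)$, $V'=(A+q,B-p)$ and $\theta$ from Lemma 2.1(2). Then

$$0\le\theta\le1,\qquad A-1+\theta q\le a,\qquad B-1-\theta p\le b.\tag{5.1}$$

Both $E(A,B)$ and $E(A+q,B-p)$ have at least $N$ points. By Theorem 4.2 they have a monotone matching $(c_k,c'_k)_{k=1}^N$. For any $\theta$ satisfying (5.1), the points

$$z_k=(1-\theta)c_k+\theta c'_k\tag{5.2}$$

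lie in $R(a,b)$. By (4.1) no cancellation occurs in either coordinate of $z_k-z_l$. Hence, for $k\ne l$,

$$\|z_k-z_l\|=(1-\theta)\|c_k-c_l\|+\theta\|c'_k-c'_l\|\ge2.\qquad∎$$

For real $d>0$, put

$$\Phi_d(\mathfrak G):=\Phi\left(1+\frac{2(m_1-1)}d,\;1+\frac{2(m_2-1)}d\right).$$

**Theorem 5.2.** *Let $\mathfrak G$ be a two-dimensional grid and $d$ a positive integer. Then the following statements hold.*

1. *If $d$ is even, then $\mathcal A_{\mathfrak G}(2,d)=\Phi_d(\mathfrak G)$.*
2. *If $d$ is odd, then $\Phi_{d+1}(\mathfrak G)\le\mathcal A_{\mathfrak G}(2,d)\le\Phi_d(\mathfrak G)$.*

*Proof.* Scaling a code by $2/d$ and applying Theorem 3.2 gives $\mathcal A_{\mathfrak G}(2,d)\le\Phi_d(\mathfrak G)$ for every $d$. Since $\mathcal A_{\mathfrak G}(2,d)\ge\mathcal A_{\mathfrak G}(2,d+1)$, only the lower bound in (1) remains.

Let $d=2D$, $a=(m_1-1)/D$, $b=(m_2-1)/D$ and $N=\Phi_d(\mathfrak G)$. We may assume $N\ge2$. With $z_k$ as in (5.2), the points $Dz_k$ form a $d$-separated subset of $R(m_1-1,m_2-1)$. We round them to integer points.

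First we choose $\theta$. The solutions of (5.1) form a nonempty closed interval.

- If this interval has more than one point, take $\theta$ irrational.
- Otherwise, either $\theta\in\{0,1\}$ or the last two inequalities in (5.1) are both equalities. In the latter case $D\theta q$ and $D\theta p$ are integers. Since $p,q$ are coprime, $D\theta\in\mathbb Z$ in both cases.

Now $u(Dz_k)=Du(c_k)+D\theta\,(u(c'_k)-u(c_k))$, and $u(c_k),u(c'_k)$ are even. So $u(Dz_k)$ is either irrational or an even integer. The same holds for $v(Dz_k)$.

For a real number $s$ that is not an odd integer, let $\rho(s)$ be the nearest even integer. The function $\rho$ is nondecreasing, odd, and commutes with translations by $2\mathbb Z$. Replace each $Dz_k=(x,y)$ by the integer point

$$(\tilde x,\tilde y)=\left(\frac{\rho(x+y)+\rho(x-y)}2,\;\frac{\rho(x+y)-\rho(x-y)}2\right).$$

This replaces $(u,v)$ by $(\rho(u),\rho(v))$. The rectangle $R(m_1-1,m_2-1)$ is defined by

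$$-v\le u\le2(m_1-1)-v,\qquad v\le u\le v+2(m_2-1),$$

and $\rho$ preserves each of these inequalities. Since $d$ is even, $\rho$ also preserves every inequality of the form $s'\ge s+d$. By (2.1), the rounded points form a code in $\mathfrak G$ with $N$ words and minimum distance at least $d$. ∎

**Example 5.3.** Let $\mathfrak G=[0,5]^2$ and $d=4$. The point $(\frac72,\frac72)$ is the midpoint of $(3,4),(4,3)\in S_6$. It is not in $H_7$, since $(\frac72)^2<13$. So $\mathcal A_{\mathfrak G}(2,4)=6$. The matching of Theorem 4.2 fixes $00,20,11,02$ and sends $22\mapsto31$ and $13\mapsto22$. The sums $c_k+c'_k$ form the optimal code $\{00,40,22,04,53,35\}$.

Now let $\mathfrak G=[0,19]\times[0,12]$ and $d=4$. The point $(\frac{21}2,7)$ is the midpoint of $(9,8),(12,6)\in S_{36}$. It is not in $H_{37}$, because positive integers with $AB\ge73$ satisfy $A+B\ge18$. So $\mathcal A_{\mathfrak G}(2,4)=36$. For comparison, (1.1) gives the interval $[11,86]$, a scaled checkerboard has $35$ words, and (1.2) allows $37$.

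For squares, and asymptotically for strips, the answer has a closed form.

**Corollary 5.4.** *The following statements hold.*

1. *If $\mathfrak G=[0,m-1]^2$ and $d$ is even, then*
$$\mathcal A_{\mathfrak G}(2,d)=\left\lfloor\frac{\bigl(\lfloor4(m-1)/d\rfloor+2\bigr)^2+4}{8}\right\rfloor .$$
2. *For every $N\ge2$, the largest minimum Manhattan distance of $N$ points in the real unit square is*
$$\frac4{\lceil\sqrt{8N-4}\,\rceil-2}.$$
3. *If $d$ is even, $m_2$ is fixed and $K=\lfloor2(m_2-1)/d\rfloor+1$, then*
$$\lim_{m_1\to\infty}\frac{\mathcal A_{\mathfrak G}(2,d)}{m_1}=\frac{K(K+1)}{2(Kd-m_2+1)}.$$

*Proof.* The minimum of $A+B$ on $S_N$ is the least positive integer $\sigma$ with $\lfloor\sigma^2/4\rfloor\ge2N-1$, namely $\sigma_N=\lceil\sqrt{8N-4}\,\rceil$. Since $S_N$ is symmetric, $H_N$ contains $(\sigma_N/2,\sigma_N/2)$. Hence, for real $A\ge1$,

$$(A,A)\in H_N\iff2A\ge\sigma_N\iff\lfloor2A\rfloor^2\ge8N-4 .$$

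With Theorem 5.2 this gives (1). By Theorem 5.1, the smallest square containing a $2$-separated set of $N$ points has side $\sigma_N/2-1$, which gives (2).

For (3), put $\kappa(B)=\frac{2K+1-B}{K(K+1)}$. For every positive integer $j$ we have $1/j\ge\kappa(j)$, because $(j-K)(j-K-1)\ge0$. Equality holds for $j=K$ and $j=K+1$. So the linear inequality $A\ge(2N-1)\kappa(B)$ holds on $H_N$.

Conversely, $H_N$ contains the segment joining $(\lceil\frac{2N-1}K\rceil,K)$ to $(\lceil\frac{2N-1}{K+1}\rceil,K+1)$. So it contains $(A,B)$ whenever $K\le B\le K+1$ and $A\ge(2N-1)\kappa(B)+1$. For such $B$ it follows that $\Phi(A,B)/A\to1/(2\kappa(B))$ as $A\to\infty$. Now apply Theorem 5.2. ∎

Table 1 compares Corollary 5.4(1) with the intervals obtained from (1.1) in [7, Table 1], whose entries correspond to square grids with $3^2,\dots,10^2$ points.

| $d\backslash m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
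|---|---|---|---|---|---|---|---|---|
| 2 | **5** [2,9] | **8** [4,16] | **13** [5,25] | **18** [8,36] | **25** [10,49] | **32** [13,64] | **41** [17,81] | **50** [20,100] |
| 4 | **2** [1,3] | **3** [2,5] | **5** [2,8] | **6** [2,12] | **8** [2,16] | **10** [3,21] | **13** [4,27] | **15** [4,33] |
| 6 | **1** [1,1] | **2** [1,2] | **2** [1,4] | **3** [2,6] | **5** [2,8] | **5** [2,10] | **6** [2,13] | **8** [2,16] |
| 8 | **1** [1,1] | **1** [1,1] | **2** [1,2] | **2** [1,3] | **3** [1,4] | **3** [2,6] | **5** [2,8] | **5** [2,10] |
| 10 | **1** [1,1] | **1** [1,1] | **1** [1,1] | **2** [1,2] | **2** [1,3] | **2** [1,4] | **3** [1,5] | **3** [2,6] |

*Table 1. The value of $\mathcal A_{\mathfrak G}(2,d)$ for $\mathfrak G=[0,m-1]^2$ (bold), and the interval given by (1.1).*

**Remark 5.5.** For even $d$, the leading term $2m^2/d^2$ in Corollary 5.4(1) is the familiar one from diameter perfect codes in $\mathbb Z^2$ (see [3]). Both (1.2) and the checkerboard can miss the exact value by an amount proportional to $m$.

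- For $d=6$ and $m=3k+2$, the value is $\lceil(k+1)^2/2\rceil$. The bound $((k+\frac43)^2+1)/2$ from (1.2) exceeds it by more than $(k+1)/3$.
- For $d=4$ and $m=2k+2$, the value is $(k+1)(k+2)/2$. The scaled checkerboard has only $\lceil(k+1)^2/2\rceil$ words.

**Remark 5.6.** For odd $d$, both inequalities in Theorem 5.2(2) can be strict. For $\mathfrak G=[0,3]^2$ and $d=3$ they give the interval $[3,5]$. The true value is $4$: each of the four $2\times2$ quadrants contains at most one word, and $\{01,13,32,20\}$ has minimum distance $3$.

## Conclusion

For two-dimensional grids and even $d$, the Hamming and Gilbert–Varshamov bounds of [7] can both be replaced by the exact value $\Phi_d(\mathfrak G)$. The same function solves the Manhattan separation problem in every real rectangle.

We have not determined $\mathcal A_{\mathfrak G}(2,d)$ for odd $d$, where the rounding step fails. Theorem 5.2(1) does determine the best minimum distance of a planar code of any prescribed size to within $1$. Nothing is claimed for $n\ge3$, since the proofs depend on the crossing of plane curves and on the identity (2.1).
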